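\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\qL}{q_{\mathrm{L}}}

\title{A short proof of the regret bound for sequential prediction\\ under log-loss with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The upper bound of Bhatt and Kim on the log-loss regret for a class of VC dimension $d$, with i.i.d.\ side information of unknown distribution, is given a short elementary proof, both in expectation and with high probability. The predictor is built on a rule that forgets a random part of the past and takes a vote among the patterns that agree with the rest. The chain rule and one induction show that its expected regret is at most $d\log^2(n+1)+2\log(n+1)$. The $O(d\log n)$ rate of Wu and Szpankowski is recovered by changing the law of the forgotten part.
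\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the following prediction game, which goes back to Fogel and Feder~\cite{FF}. Let $\Gc$ be a class of functions $\Xc\to\{0,1\}$ of VC dimension $d$, where $1\le d<\infty$. A \emph{hypothesis} is a triple $f=(g,\theta_0,\theta_1)\in\Gc\times[0,1]^2$, and $p_f(\cdot|x)$ is the $\Ber(\theta_{g(x)})$ probability mass function (pmf). The pairs $(X_t,Y_t)$ are i.i.d., with $X_t\sim P_X$ and $Y_t\sim p_f(\cdot|X_t)$ given $X_t$. The player knows $\Gc$ but neither $f$ nor $P_X$, and in round $t$ announces a pmf $q(\cdot|X^t,Y^{t-1})$ for $Y_t$. The regret of this \emph{probability assignment} and its worst-case mean are
\begin{equation}\label{eq:regret}
\Lambda_n(q,f):=\sum_{t=1}^n\log\frac{p_f(Y_t|X_t)}{q(Y_t|X^t,Y^{t-1})},
\qquad
R_n(q):=\sup_{P_X,f}\E[\Lambda_n(q,f)].
\end{equation}

The main theorem of Bhatt and Kim~\cite[Theorem~1]{BK} provides an explicit assignment $q$ and an absolute constant $C\le 250$ such that
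\begin{equation}\label{eq:BKmean}
R_n(q)\le 125C\sqrt{dn}\log(2n)+d(\log n)^2+2
\end{equation}
and, for all $P_X$, $f$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:BKtail}
\Lambda_n(q,f)\le 25C\sqrt{dn}\log(2n)\left(C\sqrt d+\sqrt{2\log\frac{2\log n}{\delta}}\right)+d(\log n)^2+2
\end{equation}
with probability greater than $1-\delta$.\footnote{The condition $d\ge1$ is implicit there, since the regret is unbounded even when $|\Gc|=1$. The right side of~\eqref{eq:BKtail} is defined for $n\ge2$.} Their proof cuts time into epochs and covers $\Gc$ anew in each one. It controls the error of the cover by the uniform convergence theorem for VC classes and a concentration inequality, and converts that error into log-loss by Stirling estimates.

Better rates have since been found. Bilodeau, Foster and Roy~\cite{BFR} obtained polylogarithmic expected regret from empirical Hellinger covers and local Rademacher complexities. Wu, Heidari, Grama and Szpankowski~\cite{WHGS} obtained $O(d\log^2 n)$ by combining the one-inclusion graph predictor~\cite{HLW}, a Bernstein inequality for reversed martingales, and an enumeration of error sets. Recently Wu and Szpankowski~\cite{WS} reached $O(d\log n)$, the rate asked for in~\cite{BK}. The last two papers also allow adversarial labels and a hypothesis chosen in hindsight, which we do not consider.

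The simplest earlier route to~\eqref{eq:BKmean} and~\eqref{eq:BKtail} that we know is the argument of~\cite{WS}, specialized to a fixed $g$. It predicts the pattern $(g(X_1),\dots,g(X_n))$, weighting each candidate by the number of Boolean subcubes of realizable patterns that pass through it. The analysis has four steps:
\begin{enumerate}
\item an inequality for the change in these weights when a coordinate is deleted;
\item a potential argument that bounds the loss by those changes;
\item a backward exposure of the order of the sample;
\item a passage from predicting the pattern to predicting the labels.
\end{enumerate}
The combinatorial work lies in the first two steps. We show that the theorem of Bhatt and Kim needs neither of them. For a suitable rule, the chain rule bounds the losses directly in the form that the third step requires.

\subsection{Main Results}\label{subsec:main}

\begin{theorem}\label{thm:main}
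The probability assignment $q^*$ of Section~\ref{sec:main}, which depends on $\Gc$ alone, satisfies for every $n\ge1$
\begin{equation}\label{eq:mean}
R_n(q^*)\le\min\bigl\{n,\ d\log^2(n+1)\bigr\}+2\log(n+1)\le 3\sqrt{dn}\log(2n).
\end{equation}
For all $P_X$, $f$ and $\delta\in(0,1)$, it also satisfies, with probability greater than $1-\delta$,
\begin{equation}\label{eq:tail}
\begin{split}
\Lambda_n(q^*,f)&\le\min\Bigl\{n,\ d\log(n+1)\log\frac{n+1}{\delta}\Bigr\}+2\log(n+1)\\
&\le\sqrt{dn}\log(2n)\Bigl(3+\sqrt{\log(1/\delta)}\Bigr).
\end{split}
\end{equation}
In particular, $q^*$ satisfies~\eqref{eq:BKmean} and~\eqref{eq:BKtail} with $C=1$.
\end{theorem}

The assignment $q^*$ differs from that of~\cite{BK}. It has no epochs, covers or tuning parameters. The class enters the proof only through its number of patterns, and the only tail bound used is Markov's inequality.

A small change in the construction gives a logarithmic rate, at the price of a longer analysis.

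\begin{theorem}\label{thm:log}
The probability assignment $q^\circ$ of Section~\ref{sec:log} satisfies $R_n(q^\circ)\le(8d+2)\log(n+1)$. For all $P_X$, $f$ and $\delta\in(0,1)$, with probability greater than $1-\delta$,
\[
\Lambda_n(q^\circ,f)\le(8d+2)\log(n+1)+2\log(1/\delta).
\]
\end{theorem}

The orders $d\log^2n$ and $d\log n$ are those of~\cite{WHGS} and~\cite{WS}; what we contribute are the assignments and their analysis. Several ingredients are borrowed. Lemmas~\ref{lem:mixture} and~\ref{lem:backward} are versions of the fourth and third steps above. The third step also appears in~\cite{WHGS}, and is an instance of backwards analysis~\cite{Seidel}. The rule behind $q^*$ is a progressive mixture~\cite{YB,Catoni}, averaged over orderings as in the definition of the Shapley value~\cite{Shapley}. Qian, Rakhlin and Zhivotovskiy~\cite{QRZ} use such online-to-batch conversions with priors that depend on the design points. Combining the chain rule with the pattern count and exchangeability goes back at least to Haussler, Kearns and Schapire~\cite{HKS}, in a Bayesian setting.

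\subsection{Organization and Notation}

Section~\ref{sec:prelim} reduces the problem to predicting patterns. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:log}, which is not needed for that proof, treats Theorem~\ref{thm:log}, and Section~\ref{sec:discussion} comments on the gap between the two rates. Every lemma, including the classical ones, is proved in the Appendix.

\underline{Notation:} Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. We write $x^t=(x_1,\dots,x_t)$, $x_A=(x_i)_{i\in A}$ and $g(x_A)=(g(x_i))_{i\in A}$. For a permutation $\sigma$ of $[n]$, we put $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$ and $\sigma[t]=\{\sigma(1),\dots,\sigma(t)\}$. We abbreviate $S\cup\{i\}$ and $A\setminus\{i\}$ to $S+i$ and $A-i$.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Patterns}

The set of \emph{patterns} on $x_A$ is $\Pc(x_A):=\{g(x_A):g\in\Gc\}\subseteq\{0,1\}^A$. We make the usual assumption that the functions in $\Gc$ and the sets $\{x^t:v\in\Pc(x^t)\}$ are measurable.

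\begin{lemma}[Sauer~\cite{Sauer}, Shelah~\cite{Shelah}]\label{lem:sauer}
A set $\Cc\subseteq\{0,1\}^t$ of VC dimension at most $d$, where $d\ge0$, has at most $(t+1)^d$ elements.
\end{lemma}

\subsection{Mixtures over Patterns}

A \emph{pattern assignment} $\pi$ is a family of pmfs $\pi(b_t|x^t,b^{t-1})$ on $\{0,1\}$, meant for predicting the bits $b_t=g(x_t)$. Its joint pmf and its loss on $g$ are
\[
\pi(b^n|x^n):=\prod_{t=1}^n\pi(b_t|x^t,b^{t-1}),
\qquad
L_\pi(g,x^n):=-\log\pi\bigl(g(x^n)\big|x^n\bigr).
\]
The player never sees these bits, so we sum them out. Let $p_\theta$ be the $\Ber(\theta)$ pmf, and define
\begin{equation}\label{eq:mixture}
\qL(y^t|b^t):=\int_0^1\!\!\int_0^1\prod_{i=1}^t p_{\theta_{b_i}}(y_i)\,d\theta_0\,d\theta_1,
\qquad
q_\pi(y^t|x^t):=\sum_{b^t\in\{0,1\}^t}\pi(b^t|x^t)\,\qL(y^t|b^t).
\end{equation}
Thus $\qL$ is Laplace's rule, run separately on the rounds with $b_i=0$ and those with $b_i=1$.

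\begin{lemma}\label{lem:mixture}
The ratios $q_\pi(y_t|x^t,y^{t-1}):=q_\pi(y^t|x^t)/q_\pi(y^{t-1}|x^{t-1})$ form a probability assignment, and for every $f=(g,\theta_0,\theta_1)$,
\[
\Lambda_n(q_\pi,f)\le\min\{n,\ L_\pi(g,X^n)\}+2\log(n+1).
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In round $t$ the player knows $\Pc(x^t)$. The uniform distribution on this set describes the true pattern in $\log|\Pc(x^t)|$ bits, and the chain rule divides this cost among the $t$ points in any order we like. The order of arrival is a poor choice. If $\Gc$ consists of the indicators of sets with at most one element, $g\equiv0$, and the points are distinct, then the last point costs a full bit in every round. We therefore use a random order, in which the newest point has no special place.

\subsection{The probability assignment}

Given points $x_i$, bits $b_i$ and index sets $S\subseteq A$, count the patterns on $A$ that agree with $b$ on $S$:
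\[
N_A(S):=\bigl|\{v\in\Pc(x_A):v_S=b_S\}\bigr|.
\]
Let $S\subseteq[t-1]$ be the set of indices that precede $t$ in a uniformly random ordering of $[t]$, and define
\begin{equation}\label{eq:rule}
\pi^*(b_t|x^t,b^{t-1}):=\E_S\left[\frac{N_{[t]}(S+t)}{N_{[t]}(S)}\right],
\end{equation}
with $0/0:=1/2$. The numerators for $b_t=0$ and $b_t=1$ add up to the denominator, so this is a pmf. We take $q^*:=q_{\pi^*}$.

\subsection{Bounding the regret}

Fix $g\in\Gc$ and $x^n$, and let $b^n=g(x^n)$, so that every $N_A(S)$ is at least $1$. For $i\in A\subseteq[n]$, put
\[
\ell(i,A):=-\log\E\left[\frac{N_A(S_i+i)}{N_A(S_i)}\right]\ge0,
\]
where $S_i$ is the set of predecessors of $i$ in a uniformly random ordering of $A$. This is the loss of $\pi^*$ on $x_i$ when the past consists of the points indexed by $A-i$, whatever their order of arrival. Hence, for every permutation $\sigma$ of $[n]$,
\begin{equation}\label{eq:sum}
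L_{\pi^*}(g,x_\sigma)=\sum_{t=1}^n\ell(\sigma(t),\sigma[t]).
\end{equation}

We need two facts. The first is the chain rule, and the second is an induction on the last element of an ordering.

\begin{lemma}\label{lem:chain}
For every $A\subseteq[n]$, we have $\sum_{i\in A}\ell(i,A)\le\log|\Pc(x_A)|$.
\end{lemma}

\begin{lemma}\label{lem:backward}
Let $c\ge1$, and let the numbers $a(i,A)\in[0,1]$, for $i\in A\subseteq[n]$, satisfy $\sum_{i\in A}a(i,A)\le c$ for every $A$. If $\sigma$ is a uniformly random permutation of $[n]$, then
\[
\E_\sigma\Bigl[2^{\sum_{t=1}^n a(\sigma(t),\sigma[t])}\Bigr]\le(n+1)^c.
\]
\end{lemma}

Let $D:=d\log(n+1)$. By Lemmas~\ref{lem:sauer} and~\ref{lem:chain}, the nonnegative numbers $\ell(i,A)/D$ sum to at most $1$ over $i\in A$. So Lemma~\ref{lem:backward} applies to them with $c=1$, and~\eqref{eq:sum} gives $\E_\sigma[2^{L_{\pi^*}(g,x_\sigma)/D}]\le n+1$ for every $x^n$. Since $X_\sigma$ has the same law as $X^n$, the loss $L:=L_{\pi^*}(g,X^n)$ satisfies
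\begin{equation}\label{eq:moment}
\E\bigl[2^{L/D}\bigr]\le n+1.
\end{equation}
The inequalities of Jensen and Markov turn~\eqref{eq:moment} into
\[
\E[L]\le D\log(n+1)
\qquad\text{and}\qquad
\Prob\Bigl(L>D\log\frac{n+1}{\delta}\Bigr)<\delta.
\]
Lemma~\ref{lem:mixture} now gives the first inequalities in~\eqref{eq:mean} and~\eqref{eq:tail}. The second ones follow from $\min\{u,v\}\le\sqrt{uv}$, $\sqrt{u+v}\le\sqrt u+\sqrt v$ and $1\le\log(n+1)\le\log(2n)$. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:log}}\label{sec:log}

Define $\pi^\circ$ by the same formula~\eqref{eq:rule}, but with $S$ uniform over all subsets of $[t-1]$, and let $q^\circ:=q_{\pi^\circ}$. Each past bit is now forgotten with probability $1/2$. The number of agreeing patterns shrinks when a costly bit is remembered, and grows when a new point splits a pattern in two. Since it never falls below $1$, the total loss is controlled by the total growth. The growth is bounded by counting \emph{edges}, that is, unordered pairs of patterns that differ in exactly one coordinate.

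\begin{lemma}[Haussler, Littlestone and Warmuth~\cite{HLW}]\label{lem:edges}
A set $\Cc\subseteq\{0,1\}^t$ of VC dimension at most $d$, where $d\ge0$, has at most $d|\Cc|$ edges.
\end{lemma}

This leads to the following counterpart of~\eqref{eq:moment}. Its proof has the same outline as that of~\cite{WS}, with pattern counts in place of cube weights and Lemma~\ref{lem:edges} in place of the deletion inequality.

\begin{lemma}\label{lem:half}
For every $P_X$ and $g\in\Gc$, the loss $L:=L_{\pi^\circ}(g,X^n)$ satisfies $\E[2^{L/2}]\le(n+1)^{4d}$.
\end{lemma}

As before, we get $\E[L]\le8d\log(n+1)$, and $L\le8d\log(n+1)+2\log(1/\delta)$ with probability greater than $1-\delta$. Lemma~\ref{lem:mixture} then yields Theorem~\ref{thm:log}.\qed

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} shows that receiving the side information sequentially, and not in advance, multiplies the counting bound on the cost of a pattern by at most $\log(n+1)$. Lemmas~\ref{lem:chain} and~\ref{lem:backward} apply equally to functions $g$ with any finite range, and in that generality the order of this factor cannot be improved.

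To see this, let $\Xc$ be the words over $[n]$ of length less than $M$. For $w\in[n]^M$, let $g_w(x)$ be the letter of $w$ that follows $x$ if $x$ is a prefix of $w$, and $0$ otherwise. A nonzero pattern on $n$ words is determined by the longest word with a nonzero value together with that value, so there are at most $n^2+1$ patterns. Now draw $w$ uniformly and let $P_X$ be uniform on its proper prefixes. If $X_t$ is longer than all earlier words, then $g_w(X_t)$ is uniform on $[n]$ given $X^t$ and the earlier values. The probability of this event tends to $1/t$ as $M\to\infty$. For large $M$, every pattern assignment therefore has expected loss at least $\ln n\cdot\log n$ for some $w$. Removing the second logarithm thus requires some use of the range of $g$, as in~\cite{WS} and Lemma~\ref{lem:edges}.

We have not tried to optimize the constant in Theorem~\ref{thm:log}. Nor have we addressed computation: as written, both rules average over all subsets of the past.

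\appendix

\section{Skipped Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:sauer}}\label{app:sauer}

We use induction on $t$. If $t=0$ or $d=0$, then $|\Cc|\le1$. Otherwise let $\Cc'$ and $\Cc''$ be the sets of words in $\{0,1\}^{t-1}$ with at least one extension and with two extensions in $\Cc$, respectively. Their VC dimensions are at most $d$ and $d-1$, so $|\Cc|=|\Cc'|+|\Cc''|\le t^d+t^{d-1}\le(t+1)^d$.\qed

\subsection{Proof of Lemma~\ref{lem:mixture}}

Summing the terms of $q_\pi(y^t|x^t)$ in~\eqref{eq:mixture} first over $y_t$ and then over $b_t$ gives $q_\pi(y^{t-1}|x^{t-1})$, which is positive. So the ratios are pmfs, and $\Lambda_n(q_\pi,f)=\log\bigl(p_f(Y^n|X^n)/q_\pi(Y^n|X^n)\bigr)$, where $p_f(y^n|x^n)=\prod_t p_f(y_t|x_t)$.

For $0\le k\le m\le n$ and $\theta\in[0,1]$, since binomial probabilities are at most $1$,
\[
\int_0^1u^k(1-u)^{m-k}\,du=\frac{1}{(m+1)\binom mk}\ge\frac{\theta^k(1-\theta)^{m-k}}{n+1}.
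\]
As $\qL(y^n|b^n)$ is a product of two such integrals, for all $\theta_0,\theta_1\in[0,1]$ we have
\[
(n+1)^2\,q_\pi(y^n|x^n)\ge\sum_{b^n}\pi(b^n|x^n)\prod_{t=1}^np_{\theta_{b_t}}(y_t).
\]
With $\theta_0=\theta_1=1/2$, the right side equals $2^{-n}$, which is at least $2^{-n}p_f(y^n|x^n)$. With the parameters of $f$, the term $b^n=g(x^n)$ alone equals $2^{-L_\pi(g,x^n)}p_f(y^n|x^n)$.\qed

\section{Skipped Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:chain}}

Use the same random ordering of $A$ to define all the sets $S_i$. Along any ordering, the ratios $N_A(S_i)/N_A(S_i+i)$ telescope. By Jensen's inequality,
\[
\sum_{i\in A}\ell(i,A)\le\E\left[\log\prod_{i\in A}\frac{N_A(S_i)}{N_A(S_i+i)}\right]=\log\frac{N_A(\emptyset)}{N_A(A)}=\log|\Pc(x_A)|,
\]
since $N_A(A)=1$.\qed

\subsection{Proof of Lemma~\ref{lem:backward}}

For $A\subseteq[n]$ with $|A|=t$, let $M(A)$ be the average of $2^{\sum_{s=1}^t a(i_s,\{i_1,\dots,i_s\})}$ over the orderings $(i_1,\dots,i_t)$ of $A$. We show by induction that $M(A)\le(t+1)^c$, starting from $M(\emptyset)=1$. Condition on the last element and use $2^u\le1+u$ for $u\in[0,1]$:
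\[
M(A)=\frac1t\sum_{i\in A}2^{a(i,A)}M(A-i)\le\Bigl(1+\frac ct\Bigr)t^c\le(t+1)^c.
\]
The lemma is the case $A=[n]$.\qed

\section{Skipped Proofs from Section~\ref{sec:log}}

\subsection{Proof of Lemma~\ref{lem:edges}}

We use the induction and the sets $\Cc',\Cc''$ of Appendix~\ref{app:sauer}; the base cases have no edges. Exactly $|\Cc''|$ edges of $\Cc$ lie along the last coordinate. Every other edge projects to an edge of $\Cc'$. At most two edges have the same projection, and when two do, that projection is an edge of $\Cc''$. So $\Cc$ has at most $|\Cc''|+d|\Cc'|+(d-1)|\Cc''|=d|\Cc|$ edges.\qed

\subsection{Proof of Lemma~\ref{lem:half}}

Fix $x^n$, let $b^n=g(x^n)$, and write $\E_{S\subseteq A}$ for the uniform average over the subsets of $A$. Let $e_A(i,S)$ be the number of edges along coordinate $i$ among the patterns counted by $N_A(S)$. It vanishes when $i\in S$. When $i\notin S$, these edges are disjoint, and deleting coordinate $i$ merges exactly their endpoints. In that case
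\begin{equation}\label{eq:delete}
N_{A-i}(S)=N_A(S)-e_A(i,S)
\qquad\text{and}\qquad
e_A(i,S)\le N_A(S)/2.
\end{equation}
Define
\[
a(i,A):=\E_{S\subseteq A-i}\left[\frac{2e_A(i,S)}{N_A(S)}\right]=\E_{S\subseteq A}\left[\frac{4e_A(i,S)}{N_A(S)}\right],
\qquad
\phi(A):=\E_{S\subseteq A}\bigl[\log N_A(S)\bigr].
\]
The first form of $a$ shows that $a(i,A)\in[0,1]$. The second, with Lemma~\ref{lem:edges}, shows that $\sum_{i\in A}a(i,A)\le4d$. Splitting the subsets of $A$ according to whether they contain $i$ gives
\[
2\phi(A)=\E_{S\subseteq A-i}\bigl[\log N_A(S)+\log N_A(S+i)\bigr].
\]
By Jensen's inequality, the loss of $\pi^\circ$ on $x_i$, when the past is indexed by $A-i$, is therefore at most
\begin{align*}
\E_{S\subseteq A-i}\left[\log\frac{N_A(S)}{N_A(S+i)}\right]
&=2\,\E_{S\subseteq A-i}\left[\log\frac{N_A(S)}{N_{A-i}(S)}\right]+2\phi(A-i)-2\phi(A)\\
&\le 2a(i,A)+2\phi(A-i)-2\phi(A).
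\end{align*}
The last step uses~\eqref{eq:delete} and $-\log(1-u)\le2u$ for $u\in[0,1/2]$. Now sum along a permutation $\sigma$. Since $\phi(\emptyset)=0$ and $\phi([n])\ge0$, we obtain
\[
L_{\pi^\circ}(g,x_\sigma)\le2\sum_{t=1}^na(\sigma(t),\sigma[t]).
\]
Apply Lemma~\ref{lem:backward} with $c=4d$ and average over $X^n$, using again that $X_\sigma$ has the law of $X^n$.\qed

\end{document}
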